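\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\NN}{f^{\mathrm{NN}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Deep Neural Networks Trained by Weight Permutation are Optimal Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Permutation training fits a neural network by rearranging its initial weights. Cai, Chen and Qiao proved that it is universal for ReLU networks in one dimension when the weights come in opposite pairs. We determine its approximation power for deep ReLU networks in every dimension, with no freely trained parameter. If the initial weights have $e^H$ distinct rearrangements, then, under mild conditions on their signs, sizes and spacing, the worst-case uniform error on the unit ball of $C^s([0,1]^d)$ has exact order $H^{-s/d}$. A constant depth suffices. We also characterize the laws for which scaled independent weights give universality. For Gaussian weights it is enough that each neuron reorders its own incoming weights, with the first layer frozen. The error with $N$ weights then has order $(N\log N)^{-s/d}$, which free training cannot improve at fixed depth.
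\end{abstract}

\end{frontmatter}

\section{Introduction}

The universal approximation property (UAP) says that large enough networks come arbitrarily close to any continuous function \citep{cybenko,leshno}. Its classical proofs choose the weights after seeing the target. In the permutation training of \citet{qiu}, the values are fixed at initialization and only their positions change.

\citet{cai} proved the first UAP under this constraint. They treat ReLU networks with one hidden layer on $[0,1]$, whose outer weights form opposite pairs. Their theorem for random weights also uses a free output scale and shift, and they estimate an $L^2$ rate $n^{-1/2}$, at width $n$, for approximating a step function. They indicate how to pass to deeper networks in one dimension. They leave open both higher dimensions and the description of the initializations that admit the UAP.

This paper addresses both questions for deep networks and finds the exact order of the error. Our findings are the following.
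\begin{enumerate}
\item For a broad deterministic class of initializations, the error on H\"older balls is determined, up to constants, by the number of distinct rearrangements. The class contains equidistant, binary and sparse weights. No pairing or symmetry is required.
\item For scaled independent weights with a finite moment, the UAP is equivalent to a simple condition on the support of their law.
\item For the usual continuous symmetric initializations, permutations within each neuron already attain the optimal order of freely trained networks of the same fixed depth.
\end{enumerate}
All three results use a sufficiently large constant number of hidden layers. They make no assertion about one hidden layer.

\subsection{Permutation training and the cost of reconfiguration}

One motivation for the method is hardware with fixed weight values \citep{kosuge}. Selecting one of $e^H$ configurations of such a device takes $H/\log 2$ bits. No scheme with this many bits can approximate the unit ball of $C^s([0,1]^d)$ to better than order $H^{-s/d}$. We show that rewiring attains this limit, even though the values are not designed for the task and every one of them must be placed somewhere.

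\subsection{Related works}

The closest result is that of \citet{cai}. For freely trained deep ReLU networks, approximation rates go back to \citet{yarotsky}. Optimal rates including the logarithmic factor are due to \citet{shen} for smoothness at most one; see \citet{nagler} for general smoothness. For quantized networks, \citet{gunturk} prove universality with one-bit nonzero weights, and \citet{ou} obtain optimal memory use for Lipschitz functions, trading depth for precision. There one may use each value, including zero, as often as desired. Strong lottery ticket theorems \citep{malach,sreenivasan} start from prescribed random values, but may delete them. Neither freedom is available here.

Several of our tools are borrowed. Greedy expansion with imprecise digits is familiar from analog-to-digital conversion \citep{daubechies}. Our storage scheme uses pairwise independent hashing \citep{carter} and the parsing rule of \citet{tunstall}. Sawtooth multiplication is due to \citet{yarotsky}, with fixed-depth versions in \citet{petersen} and \citet{lu}. The codebook of local shapes is also from \citet{yarotsky}, and medians over shifted grids are from \citet{lu} and \citet{siegel}. What we add is a way to compute accurately with prescribed weights, and to read back a constant fraction of the information held in their order.

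\subsection{Outline}

Section~\ref{sec:main} gives the theorems and the plan of the proof, which is carried out in Section~\ref{sec:proof}. Section~\ref{sec:examples} treats concrete initializations. Limitations are discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes.

\section{Notations and main results}\label{sec:main}

\subsection{Neural network architecture}

Let $\Omega=[0,1]^d$, $\bar x=(x,1)$ and $\sigma(t)=\max\{t,0\}$. We study fully connected networks with $L$ hidden layers of width $n$,
\begin{equation}\label{eq:NN}
\NN(x)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_2\,\sigma(W_1\bar x))\cdots\big),
\end{equation}
where $W_1\in\R^{n\times(d+1)}$, $W_2,\dots,W_L\in\R^{n\times n}$ and $W_{L+1}\in\R^{1\times n}$. Only the first layer has biases, and there is no output scale or shift. After the first layer there are $T=(L-1)n+1$ rows, so the number of parameters is $N=(T+d+1)n$.

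For $s>0$ put $r=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $r$ and the $(s-r)$-H\"older constants of those of order $r$. Its unit ball on $\Omega$ is $\mathcal F_s$. Logarithms are natural, and $\|\cdot\|_\infty$ of a vector or matrix is its largest entry in modulus.

\subsection{Permutations and their entropy}

An initialization is a multiset $\W$ of $N$ real numbers. Its error is
\[
E_s=\sup_{f\in\mathcal F_s}\ \min\ \|f-\NN\|_{L^\infty(\Omega)},
\]
where the minimum runs over all placements of $\W$ in Eq.~\eqref{eq:NN}. When initial matrices are given, we define $E_s^{\mathrm{row}}\ge E_s$ in the same way, but keep $W_1$ fixed and permute only within each row of the other matrices. Permutations within rows are the ones used by \citet{qiu}.

\begin{definition}
For a multiset $S$ divided into classes of sizes $n_1,n_2,\dots$, let $\M(S)=|S|!/\prod_v n_v!$. The classes are \emph{$\delta$-separated} if entries in different classes differ by at least $\delta$. Let $H(\W)=\log\M(\W)$, with classes formed by equal values. Let $H_\delta(\W)$ be the maximum of $\log\M(S)$ over all $S\subset\W$ divided into $\delta$-separated classes.
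\end{definition}

Thus $\W$ has $e^{H(\W)}$ distinct rearrangements. We have $H_\delta\le H$, with equality if distinct values in $\W$ differ by at least $\delta$.

\subsection{Weight configuration and main theorems}

Fix $\theta\in(0,1)$, an integer $\kappa\ge4$, and $A\ge1$. Call $\W$ \emph{admissible} if, for some $0<\lambda\le n^{-\theta}$, the following hold.
\begin{itemize}
\item[(A1)] Every entry has modulus at most $n^A$.
\item[(A2)] Each of $[\lambda,\kappa\lambda]$ and $[-\kappa\lambda,-\lambda]$ contains at least $Nn^{\theta-1}/\lambda$ entries.
\item[(A3)] Some $(d+1)^2$ entries of modulus at most $\kappa\lambda$ form an invertible matrix $P$ with $\|P^{-1}\|_\infty\le n^A$ and $P\bar x\ge0$ on $\Omega$.
\end{itemize}
Condition (A2) lets a layer attenuate or amplify a signal, with either sign. Some such condition is needed: integer weights force $\NN(0)\in\mathbb Z$, and weights bounded by $1/n$ force $|\NN|\le(d+1)/n$. Condition (A3) lets the first layer transmit the input.

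\begin{theorem}[Optimal approximation by permutation]\label{th:main}
Let $d\ge1$ and $s>0$. There are positive constants $L_0,n_0,c,C$, depending only on $d,s,\theta,\kappa,A$, such that for $n\ge n_0$, $L_0\le L\le n^A$ and every admissible $\W$,
\[
c\,H(\W)^{-s/d}\le E_s\le C\,H_{n^{-A}}(\W)^{-s/d}.
\]
In particular, $E_s\asymp H(\W)^{-s/d}$ if distinct values in $\W$ differ by at least $n^{-A}$.
\end{theorem}

The same construction identifies the universal laws. They need not be symmetric, centered or continuous.

\begin{theorem}[Initializations with the UAP]\label{th:char}
Let $0<\beta<1$, and let $\mu$ be a law on $\R$ with a finite moment of some positive order. Let the entries of $\W$ be independent copies of $n^{-\beta}\xi$, where $\xi\sim\mu$. The following are equivalent.
\begin{itemize}
\item[(i)] For some fixed $L$ and every $f\in C(\Omega)$, the minimum of $\|f-\NN\|_{L^\infty(\Omega)}$ over all placements tends to zero in probability as $n\to\infty$.
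\item[(ii)] The support of $\mu$ contains a negative number, and it contains two distinct numbers with nonnegative sum.
\end{itemize}
Under (ii), every sufficiently large fixed $L$ works.
\end{theorem}

For permutations within rows we consider two random initializations. All draws are independent.
\begin{itemize}
\item[(I1)] The rows of $W_1$ have a fixed sub-Gaussian law whose support contains a neighborhood of $0\in\R^{d+1}$. The other weights are copies of $n^{-\beta}\xi$, where $\xi\sim\mu$. Either $0<\beta<1$ and $\mu\ne\delta_0$ is symmetric and sub-Gaussian, or $\beta=0$ and $\mu=\mathcal U[-1,1]$.
\item[(I2)] Here $d=1$ and $n$ is even. The first layer consists of $\sigma(\pm(x-b_k))$, $k\le n/2$, and each later row has the form $(\pm p_k)_{k\le n/2}$. All $b_k$ and $p_k$ have law $\mathcal U[0,1]$.
\end{itemize}
The scaling of \citet{he} is $\beta=1/2$ in (I1). Case (I2) is the pairwise initialization of \citet{cai}, used in every row.

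\begin{theorem}[Optimal approximation by permuting within neurons]\label{th:row}
Fix $d$, $s$, $a>0$ and an initialization as in (I1) or (I2). There is $L_0$ such that, for $L_0\le L\le n^a$, the following hold with probability tending to one as $n\to\infty$. We always have $E_s^{\mathrm{row}}\le CN^{-s/d}$, and this order is exact if $\mu$ has finite support. If $\mu$ has a nonzero absolutely continuous part, and also in case (I2),
\[
E_s^{\mathrm{row}}\asymp(N\log N)^{-s/d}.
\]
The constants do not depend on $n$ or $L$.
\end{theorem}

The event in Theorem~\ref{th:row} is the same for all targets. Our proofs also give each upper bound, multiplied by $Q$, for $\|f\|_{C^s}\le Q$ with $1\le Q\le n$. The UAP on $C(\Omega)$ follows by density.

\begin{remark}\label{rem:free}
With free weights and biases, these networks have VC dimension $O(NL\log N)$ \citep{bartlett}. A family that approximates $\mathcal F_s$ within a small $\varepsilon$ shatters $c\varepsilon^{-d/s}$ points, as one sees by placing bumps of either sign on a grid \citep{yarotsky}. Free training therefore has error at least $c(NL\log N)^{-s/d}$. At any fixed depth $L\ge L_0$, the last rate in Theorem~\ref{th:row} is within a constant factor of it.
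\end{remark}

\subsection{Proof ideas}

The lower bounds come from the following classical result.

\begin{lemma}[\citealp{kt}]\label{lem:KT}
For small $\varepsilon>0$, the logarithm of the least number of uniform balls of radius $\varepsilon$ covering $\mathcal F_s$ lies between two constant multiples of $\varepsilon^{-d/s}$.
\end{lemma}

Hence a family of at most $e^H$ functions, $H\ge1$, has worst-case error at least $cH^{-s/d}$. The number of placements is $e^{H(\W)}\le N!$, and it is $e^{O(N)}$ for a finitely supported law. This proves the lower bounds in Theorems~\ref{th:main} and~\ref{th:row}. The upper bounds take three steps.
\begin{enumerate}
\item Produce copies of a few signals at many scales. Each layer gains a power of $n$ in precision, so boundedly many layers perform accurate arithmetic.
\item Store a table of about $H/\log n$ words, each with $n$ possible values, in the order of the weights. A random linear hash makes this possible without any structure in the values.
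\item Describe the target on each cell of a grid by boundedly many words, and evaluate that description.
\end{enumerate}

\section{Optimal approximation by permutation-trained networks}\label{sec:proof}

Throughout, $n$ is large in terms of all fixed constants. Implied constants may depend on those, but not on $n$, $L$, the weights or the target. Let $n^{\theta-1}\le\lambda\le n^{-\theta}$, and put
\[
q=\lfloor n^{\theta/10}\rfloor,\qquad m=\lceil q^3/\lambda\rceil .
\]
Then $\lambda\le q^{-10}$ and $m=o(n)$.

\begin{definition}
Let $h\ge\log^2n$. A collection of layers is \emph{$h$-prepared} if its weights have modulus at most $n^A$ and the following hold.
\begin{itemize}
\item[(R1)] There are subintervals $[u,u+\lambda q^{-3}]$ and $[v,v+\lambda q^{-3}]$ of $[\lambda,\kappa\lambda]$ such that each row has $m$ designated entries in the first, and $m$ whose negatives lie in the second. These are its \emph{controls}.
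\item[(R2)] Each row has a \emph{store} $S$ of at most $n/2$ further entries, divided into $n^{-A}$-separated classes, with $\log\M(S)\ge h$.
\item[(R3)] Each hidden layer has a row with $\lfloor n/\kappa\rfloor$ non-control entries of modulus at least $n^{-A}$.
\end{itemize}
\end{definition}

Up to the end of Section~\ref{sec:rate}, the layers that we arrange are $h$-prepared, and we permute only within rows. In each layer we designate some neurons as \emph{live} and make the others \emph{dead}, meaning that they output exactly zero for all inputs under consideration. Entries whose positions we do not specify are attached to dead neurons of the preceding layer. If that layer has at most $m$ live neurons, any neuron can be made dead by attaching negative controls to all of them.

\subsection{The construction of linear function approximators}

A \emph{$t$-copy} of the basis vector $e_i\in\R^D$ is a vector $t(e_i+\xi)$ with $t>0$ and $\|\xi\|_\infty\le1/(8\kappa D)$. An \emph{$(M,\varepsilon)$-ladder} is a list of vectors of the following form. For each $b\in\{M,M/2,M/4,\dots\}$ with $b>\varepsilon$, and each $i\le D$, it contains $R_b$ vectors that are $t_b$-copies of $e_i$, where
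\begin{equation}\label{eq:ladder}
R_b\ge8\kappa,\qquad b\le\lambda R_bt_b\le2b .
\end{equation}

\begin{lemma}\label{lem:ladder}
Let $(g_p)$ be an $(M,\varepsilon)$-ladder with at most $m$ members, and let $\|g\|_\infty\le M$. Every row has controls $w_p$, no entry being used twice, such that $\|g-\sum_pw_pg_p\|_\infty\le\varepsilon$.
\end{lemma}

\begin{proof}
A number $y$ with $|y|\le R\lambda$ is within $\kappa\lambda$ of a sum of $R$ unused controls. Indeed, choose each control with the sign of the current remainder, taking a positive one at zero. After $k$ choices the remainder has modulus at most $\max\{|y|-k\lambda,\kappa\lambda\}$.

Suppose that the vector remainder has norm at most $b$. Apply this observation to each of its coordinates divided by $t_b$, and attach the controls to the corresponding copies. By Eq.~\eqref{eq:ladder}, the new remainder has norm at most
\[
\kappa\lambda t_b+DR_b\,\frac{\kappa\lambda t_b}{8\kappa D}\le\frac{\lambda R_bt_b}{4}\le\frac b2 .
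\]
Iterate. At most $m$ controls are used, so neither sign runs out.
\end{proof}

A ladder of high precision can be built from single neurons. Let
\[
\mathcal C=\Big\{z\in[0,\infty)^D:\ z_i\le\frac1{4\kappa}\sum_kz_k\ \text{ for all } i\ge2\Big\}.
\]

\begin{lemma}\label{lem:bus}
Fix $K>0$. Suppose that a layer has $D\le q$ live neurons, whose output $z$ always lies in $\mathcal C$. For every $\ell\ge C(K)$, the next $\ell$ layers can be arranged so that the last has at most $m$ live neurons and the following holds. For every $g$ with $\|g\|_\infty\le n^K$, any row of the following layer can attach controls to these neurons so as to compute $g'\cdot z$, where $g'$ does not depend on $z$ and $\|g'-g\|_\infty\le n^{-K}$.
\end{lemma}

\begin{proof}
\textbf{a)} Obtain the first copies. Define $y=Uz$ by
\[
y_1=u\sum_kz_k,\qquad y_i=y_1-(u+v)z_i\quad(i\ge2).
\]
Since $u+v\le2\kappa u$, we have $y_1/2\le y_i\le y_1$ on $\mathcal C$. Consequently $g\cdot y\ge0$ whenever $g$ is a $t$-copy of some $e_i$. The activation does not alter such a linear form.

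The inverse is given by $z_i=(y_1-y_i)/(u+v)$ for $i\ge2$, and $z_1=y_1/u-\sum_{i\ge2}z_i$. Each column of $U^{-1}$ thus has $\ell^1$ norm at most $D/\lambda$. The entries of $U$ are $u$ and $-v$. Replacing them by controls changes them by at most $\lambda q^{-3}$, and changes the coefficients with respect to $y$ by at most $Dq^{-3}\le1/(8\kappa D)$. So any neuron of the next layer can output a $1$-copy of any $e_i$, in the coordinates $y$.

\textbf{b)} Enlarge the range of scales. Suppose that any neuron of a layer can output a $t$-copy of any $e_i$, for any $t\in[q^{-k},q^k]$, where $k$ is bounded. Put
\[
M=q^{k+1},\quad \varepsilon=8\kappa\lambda q^{-k},\quad t_b=\min\Big\{q^k,\frac b{8\kappa\lambda}\Big\},\quad R_b=\Big\lceil\frac b{\lambda t_b}\Big\rceil .
\]
For $b>\varepsilon$ the scale $t_b$ is available, and Eq.~\eqref{eq:ladder} holds. The resulting ladder has at most $D(2q/\lambda+O(\log n))\le m$ members. Realize it in this layer and make the other neurons dead.

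By Lemma~\ref{lem:ladder}, any neuron of the next layer can output a $t$-copy for $8\kappa D\varepsilon\le t\le M$. This interval contains $[q^{-k-1},q^{k+1}]$, because $D\lambda\le q^{-9}$. Thus each further layer may either increase $k$ by one or keep it unchanged.

\textbf{c)} Return to the coordinates $z$. The form $g\cdot z$ has coefficients at most $Dn^K/\lambda\le n^{K+2}$ with respect to $y$. Converting an error back multiplies its norm by at most $D\kappa\lambda\le1$. It suffices to reach $q^k\ge n^{K+2}$ and apply Lemma~\ref{lem:ladder}.
\end{proof}

\subsection{The construction of arithmetic operations}

A layer \emph{carries} a state $z\in[0,\infty)^D$, $D<q$, with \emph{factor} $\rho>0$ if its live neurons output $\rho\,(\Lambda,z)$. Here $\Lambda$ is a fixed power of $n$, independent of the input, with $\Lambda\ge n(1+\|z\|_\infty)$. This output lies in $\mathcal C$. Signed numbers are carried as differences of two coordinates.

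A block of layers \emph{executes} a map $F$ with \emph{accuracy} $\varepsilon$ if it turns the state $z$ with factor $1$ into a state $z'$ with factor $\rho'$, where $\|z'-F(z)\|_\infty\le\varepsilon$ and $|\rho'-1|\le\varepsilon$. The power $\Lambda$ may change in a block. Blocks are positively homogeneous, so under composition the factors multiply and have no effect on the states.

\begin{lemma}\label{lem:ops}
Fix $a,K>0$. On states bounded by $n^a$, each of the following can be executed with accuracy $n^{-K}$ by $O(1)$ layers:
\begin{itemize}
\item[(i)] the map $z\mapsto\sigma(Gz+g)$, with fewer than $q$ outputs and coefficients bounded by $n^a$;
\item[(ii)] appending the product of two coordinates;
\item[(iii)] appending a number in $[0,n^{a+1}]$ which equals $\lfloor z_1\rfloor$ whenever $z_1$ is at distance at least $n^{-a}$ from $\mathbb Z$.
\end{itemize}
In (ii) and (iii), the state has boundedly many coordinates.
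\end{lemma}

\begin{proof}
The components of $Gz+g$ and the new value of $\Lambda$ are linear forms in $(\Lambda,z)$ with polynomially bounded coefficients. Realize them by Lemma~\ref{lem:bus} with a large exponent, and make all other neurons dead. This proves (i). Each map in (i) is $n^{a+1}$-Lipschitz. Hence any ReLU network of bounded depth, width less than $q$ and polynomially bounded coefficients can also be executed. We give such networks for (ii) and (iii), using $p=\lfloor\sqrt q\rfloor$.

Let $\varphi(t)=t(1-t)$ on $[0,1]$. Let $\Pi$ and $Z$ be piecewise linear with knots $j/p$, where $\Pi(j/p)=\varphi(j/p)$ and $Z(j/p)=j\bmod2$. Each needs $O(p)$ neurons, and $\varphi=\Pi+p^{-2}\varphi\circ Z$. Iterating this identity $r$ times computes $\varphi$ within $p^{-2r}$. Rescaling and polarization give (ii), with bounded $r$.

For (iii), take the least $r$ with $p^r>n^a$, and let $\chi(t)=\sigma(n^at)-\sigma(n^at-1)$. Start with $y=z_1$. For $k=r-1,\dots,0$, compute $d_k=\sum_{j=1}^{p-1}\chi(y-jp^k)$ and subtract $p^kd_k$ from $y$. The sum $\sum_kp^kd_k$ always lies in $[0,p^r]$. Under the stated condition, the $d_k$ are the digits of $\lfloor z_1\rfloor$.
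\end{proof}

Maxima, minima, absolute values and clipping are bounded compositions of (i). In a program with boundedly many steps, (i) and (ii) enlarge earlier errors by at most a fixed power of $n$. Step (iii) is unaffected by small errors when its argument has a margin from the integers. We may therefore fix the program first and choose the accuracy of its steps afterwards.

\subsection{Store a table in the order of the weights}

The first lemma extracts many alternatives from a store while spending little of its entropy.

\begin{lemma}\label{lem:offer}
Let $S$ have at most $n$ entries, divided into classes, with $\log\M(S)\ge h/2$. Put $B=\lceil48n\log n/h\rceil$. There are at least $n^5$ sequences, each of at most $B$ entries drawn from $S$ without replacement, such that
\begin{itemize}
\item[(i)] any two have entries of different classes at some common position;
\item[(ii)] removing any one sequence from $S$ lowers $\log\M$ by at most $7\log n$.
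\end{itemize}
\end{lemma}

\begin{proof}
Order $S$ uniformly at random and record the word of classes. Its Shannon entropy is $\log\M(S)$. Let $X$ consist of its first $\min\{B,|S|\}$ letters. We have $B\le n$, so the word splits into at most $2n/B$ blocks of at most this length. By exchangeability and subadditivity, $X$ has entropy at least $hB/(4n)\ge12\log n$.

Let $\pi(w)$ be the probability that the word begins with $w$. For a possible prefix $w$,
\begin{equation}\label{eq:prefix}
\pi(w)=\M(S\setminus w)/\M(S).
\end{equation}
Adding a possible letter divides $\pi$ by at most $n$. In particular $-\log\pi(X)\le n\log n$, so
\[
12\log n\le6\log n+n\log n\cdot\mathbb P\big[\pi(X)\le n^{-6}\big].
\]
The last probability is thus at least $1/n$. Cut each word in this event at its shortest prefix with $\pi\le n^{-6}$. None of the resulting prefixes extends another, and their total probability is at least $1/n$. There are therefore at least $n^5$ of them, and (i) holds. Each has $\pi\ge n^{-7}$, so Eq.~\eqref{eq:prefix} gives (ii).
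\end{proof}

\begin{lemma}\label{lem:hash}
Let $\mathcal A\subset\R^B$ be a finite set of at least $n^5$ vectors, at pairwise $\ell^\infty$ distance at least $n^{-2A}$. Let $t$ be uniform on $[0,n^{2A+5}]^B$. With probability at least $1-20n^{-3}$, the numbers $t\cdot w$, $w\in\mathcal A$, meet every closed arc of length $1/2$ in $\R/n\mathbb Z$.
\end{lemma}

\begin{proof}
Choose an arc of length $1/4$ with uniform starting point $y$, independently of $t$. Let $X$ count the $w$ for which $t\cdot w$ lies in it. Each does so with probability $p=1/(4n)$.

For $w\ne w'$, condition on all but one suitable coordinate of $t$. Then $t\cdot(w-w')$ is uniform on an interval of length at least $n^5$, so its density modulo $n$ is at most $(1+n^{-4})/n$. Also $t\cdot w-y$ is uniform modulo $n$ and independent of $t$. Both $w$ and $w'$ are therefore counted with probability at most $(1+n^{-4})p^2$. Chebyshev's inequality gives
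\[
\mathbb P[X=0]\le\frac1{p|\mathcal A|}+n^{-4}\le5n^{-4}.
\]
If an arc of length $1/2$ is missed for a given $t$, then $X=0$ with conditional probability at least $p$. Dividing by $p$ proves the claim.
\end{proof}

Since every arc is met, the conclusion survives any additive shift, even one that depends on $t$. This will absorb the interference from weights that cannot be set to zero.

\begin{lemma}\label{lem:table}
Fix $a,K>0$. Let $\mathcal T:\{0,\dots,M-1\}\to\{0,\dots,n-1\}$ be any table, with $M\le n^a$. Consider states bounded by $n^a$ with boundedly many coordinates. Using
\[
O\big(\lceil M\log n/(nh)\rceil\big)
\]
layers, one can append, with accuracy $n^{-K}$, a number in $[0,n]$ which equals $\mathcal T(k)$ whenever $|z_1-k|\le1/4$ for an index $k$ of the table.
\end{lemma}

\begin{proof}
\textbf{a)} Split the address. Let $B$ be as in Lemma~\ref{lem:offer}, and put
\[
I=\lfloor h/(400\log n)\rfloor,\qquad J=\lfloor n/\kappa\rfloor .
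\]
Since $h\le n\log n$, we have $IB\le n/8$. Write $k=i^*+Ij^*+IJl^*$, with $0\le i^*<I$ and $0\le j^*<J$. We call $l^*$ the page of $k$.

By Lemma~\ref{lem:ops} we can append $i^*,(i^*)^2,j^*,(j^*)^2,l^*$ to the state. For this use $k=\lfloor z_1+1/2\rfloor$, and add $1/2$ before each integer division. For invalid $z_1$ the appended numbers are still polynomially bounded, and we enlarge $a$ to cover them with room to spare. The expressions
\[
\alpha_i=1-2(i-i^*)^2,\qquad \alpha'_j=1-2(j-j^*)^2,
\]
once expanded, are affine functions of the enlarged state $z$. At an exact address they equal $1$ at the selected index and are at most $-1$ at all others. We now read one page, with entries $\mathcal T_{ij}$, using $O(1)$ layers.

\textbf{b)} Arrange three layers. Put $\Gamma=n^{3A+6}$ and $\Gamma'=2n^{A+1}\Gamma$. Let $\tau$ be a small fixed negative power of $n$. Vectors $t_i\in[0,n^{2A+5}]^B$ and $w_{ij}\in\R^B$ will be chosen in d). Each neuron receives an affine \emph{target}, to be produced by its controls:
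\begin{center}
\small
\begin{tabular}{clll}
\toprule
Layer & Neurons & Target & Further weights\\
\midrule
1 & ladder & $\psi_p(z)$ & \\
1 & address $(i,b)$, $b\le B$ & $\tau t_{ib}\alpha_i(z)$ & \\
2 & relay $p$ & $\phi_p(z)+\tau\Gamma$ & $c_{ip}$ on address group $i$\\
2 & memory $j$ & $\tau\Gamma\alpha'_j(z)$ & $w_{ij}$ on address group $i$\\
3 & state & $\Lambda,z_1,\dots,z_D$ & \\
3 & reader & $\tau\Gamma'$ & $r_j$ on memory neuron $j$\\
\bottomrule
\end{tabular}
\end{center}
All other neurons have target $-1$. The reader uses the row in (R3), so that $|r_j|\ge n^{-A}$. Apart from $w_{ij}$ and $r_j$, all weights on address or memory neurons are arbitrary non-control entries, fixed now.

Put $\varepsilon=\tau n^{-2A-3}$. Let $(\phi_p)$ be a ladder of exact positive multiples of the coordinates of $(1,z)$, with $R_b=8\kappa$ and $t_b=b/(8\kappa\lambda)$ in Eq.~\eqref{eq:ladder}. By Lemma~\ref{lem:ladder}, $O(\log n)$ members suffice to produce every target in layer 3 within $\varepsilon$, uniformly in $z$. Attach the resulting controls to the relays, and call those of the reader $r'_p$. Next choose a second such ladder $(\psi_p)$ which produces every target in layer 2 within $\varepsilon$. Finally, precede layer 1 by the block of Lemma~\ref{lem:bus}, so that its own targets are produced within $\varepsilon$.

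The length of that block, and the controls in layers 2 and 3, do not depend on $t_i$ or $w_{ij}$. The listed neurons fit, because $IB\le n/8$ and $J\le n/4$.

\textbf{c)} Compute the outputs. Each layer is $n^{A+1}$-Lipschitz, so the errors $\varepsilon$ change all values by $O(\tau/n)$. Up to this error, relay $p$ and memory neuron $j$ output
\begin{equation}\label{eq:relay}
\begin{gathered}
\sigma\Big(\phi_p+\tau\Gamma+\tau\sum_i\sigma(\alpha_i)\,t_i\cdot c_{ip}\Big),\\
\tau\,\sigma\Big(\Gamma\alpha'_j+\sum_i\sigma(\alpha_i)\,t_i\cdot w_{ij}\Big).
\end{gathered}
\end{equation}
Since $\phi_p\ge0$, every preactivation in layers 2 and 3 differs from its target by at most $\tau n^{C_1}$, where $C_1$ depends only on $a$ and $A$. This holds for invalid addresses too. For small $\tau$, the neurons with target $-1$ are therefore dead, and the state is transmitted with any prescribed polynomial accuracy.

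All scalar products in Eq.~\eqref{eq:relay} have modulus at most $\Gamma$. At the exact address $(i,j)$, the relays therefore have nonnegative arguments, and only memory neuron $j$ can be positive. The reader outputs $\tau(Y_{ij}+O(1/n))$, where
\begin{equation}\label{eq:Y}
Y_{ij}=t_i\cdot(r_jw_{ij})+\Big[\Gamma'+r_j\Gamma+\sum_pr'_p(\Gamma+t_i\cdot c_{ip})\Big]\in[0,2\Gamma'].
\end{equation}
The bracket depends neither on $w_{ij}$ nor on the rest of the state. By Eq.~\eqref{eq:relay}, an error $\eta$ in the address coordinates changes the reading by at most $\tau\eta n^{C_1}$, after enlarging $C_1$. Take $\eta$ and $\tau$ to be small enough negative powers of $n$. Then the new state coordinate given by the reader, divided by $\tau$, is within $1/8$ of $Y_{ij}$.

\textbf{d)} Write the page. Treat $i=0,\dots,I-1$ in turn. For each memory row, apply Lemma~\ref{lem:offer} to the unused part of its store. This is allowed because earlier steps have lowered $\log\M$ by at most $7I\log n\le h/2$. Pad the sequences to length $B$ with unused entries that are neither controls nor in the store. Initially there are at least $n/2-2m\ge IB$ of these.

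After multiplication by $r_j$, the padded sequences of row $j$ satisfy the hypothesis of Lemma~\ref{lem:hash}. By a union bound, one vector $t_i$ works for all $J$ rows. By Eq.~\eqref{eq:Y}, each row can then choose its sequence $w_{ij}$ so that
\[
Y_{ij}\in\mathcal T_{ij}+[1/4,3/4]+n\mathbb Z .
\]
If $|Y-Y_{ij}|\le1/8$, then $\mathcal T_{ij}=\lfloor Y\rfloor-n\lfloor Y/n\rfloor$, and both arguments are at distance at least $1/(8n)$ from $\mathbb Z$. Execute this formula by Lemma~\ref{lem:ops} and clip the answer to $[0,n]$.

\textbf{e)} Combine the pages. Read the $\lceil M/(IJ)\rceil$ pages in consecutive blocks. Keep a coordinate $\zeta$, initially zero. After page $l$ returns the answer $y$, replace $\zeta$ by $\max\{\zeta,\,y-2n|l-l^*|\}$ and discard the temporary coordinates. At the end, clip $\zeta$ to $[0,n]$ and discard the address.

Errors in the transmitted coordinates and in $\zeta$ add up over at most $n^a$ pages, and the factors multiply. A sufficiently large fixed accuracy exponent for each page therefore keeps the address within the tolerance of c) and gives total accuracy $n^{-K}$. Since $IJ\asymp nh/\log n$, the number of layers is as stated.
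\end{proof}

\subsection{Estimate the approximation rate}\label{sec:rate}

Call a layer an \emph{$\eta$-entrance} if it has at most $q$ live neurons, and their output $z(x)$ satisfies
\[
z(x)\in\mathcal C,\qquad\|z(x)\|_\infty\le n^A,\qquad\|Vz(x)-\bar x\|_\infty\le\eta\qquad(x\in\Omega)
\]
for some matrix $V$ with $\|V\|_\infty\le n^A$.

\begin{lemma}\label{lem:rate}
There are $L_0$ and $C$, depending only on $d,s,\theta,\kappa,A$, with the following property. Let $L_0\le L\le n^A$. Suppose that the first or second layer is an $\eta$-entrance, with $\eta\le1/4$, and that all later layers are $h$-prepared. If $\|f\|_{C^s}\le Q$ and $1\le Q\le n$, then permutations within the later rows give
\[
\|f-\NN\|_{L^\infty(\Omega)}\le CQ\big((Lnh)^{-s/d}+\eta^{\min\{s,1\}}\big).
\]
\end{lemma}

\begin{proof}
We approximate $f/Q$ and multiply by $Q$ in the output row, so assume $Q=1$. Since $Lnh\le n^{A+3}$, errors of size $n^{-K}$ are negligible for a large fixed integer $K$.

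\textbf{a)} Recover the input. Apply Lemma~\ref{lem:bus} to the forms $\Lambda(Vz)_{d+1}$ and $(Vz)_i$, $i\le d$. This gives a layer carrying $x+O(\eta+n^{-K})$ with factor $1+O(\eta+n^{-K})$. Clip the state to $\Omega$. These errors account for the term $\eta^{\min\{s,1\}}$, and it remains to give a program with input $x\in\Omega$.

\textbf{b)} Describe the target locally. Extend $f$ to $\R^d$ with $C^s$ norm $O(1)$ \citep[Ch.~VI]{stein}. Let $G\ge1$ be an integer with $(G+1)^d\le n^{A+2}$. Consider the $2d+1$ shifts $\omega=j(1,\dots,1)/(2d+1)$, $0\le j\le2d$. For each shift and each $k\in\{0,\dots,G\}^d$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
f\big((k+t-\omega)/G\big)=p_k(t)+G^{-s}g_k(t),\qquad t\in\Omega .
\end{equation}
Here $p_k$ is a polynomial of degree less than $s$ with bounded coefficients, and the $g_k$ lie in a fixed ball of $C^s(\Omega)$.

By Lemma~\ref{lem:KT}, that ball contains an $\varepsilon$-net with at most $\sqrt q$ members, where $\varepsilon=C(\log n)^{-s/d}$. Approximate each member within $\varepsilon$ by its piecewise linear interpolant $\hat g_e$ on the standard triangulation of a grid with $(\log n)^{O(1)}$ vertices. The nodal functions are translates and dilates of
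\[
\sigma\big(1+\min\{0,t_1,\dots,t_d\}-\max\{0,t_1,\dots,t_d\}\big).
\]
Hence a network of bounded depth and width $\sqrt q\,(\log n)^{O(1)}=o(q)$ computes all the $\hat g_e$ together.

Round the coefficients of $p_k$ to multiples of $n^{-K}$. Together with the index $e(k)$ of a nearest net member, they take boundedly many digits in base $n$. They form boundedly many tables of size $(G+1)^d$.

\textbf{c)} Evaluate the description. For each shift, compute $k=\lfloor Gx+\omega\rfloor$ and $t=Gx+\omega-k$, clipped to $\Omega$. Read the tables at $\sum_ik_i(G+1)^{i-1}$ by Lemma~\ref{lem:table}, and evaluate the rounded polynomial by Lemma~\ref{lem:ops}. If the constant $C'$ bounds all $|\hat g_e|$, then
\[
\hat g_{e(k)}(t)=\sum_e\sigma\big(\hat g_e(t)+C'-2C'|e-e(k)|\big)-C' .
\]

Call a shift good for $x$ if every coordinate of $Gx+\omega$ is at distance at least $1/(4d+2)$ from $\mathbb Z$. For a good shift all floors and table addresses are valid, so Eq.~\eqref{eq:taylor} is evaluated with error $O(G^{-s}\varepsilon+n^{-K})$. For other shifts all values remain polynomially bounded. Each coordinate excludes at most one shift, so at least $d+1$ shifts are good. The median of the $2d+1$ results therefore has the same error bound. It is computed by boundedly many maxima and minima.

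\textbf{d)} Count the layers. A last application of Lemma~\ref{lem:bus} passes the median to the output row. In total we need at most
\[
C_2\big\lceil(G+1)^d\log n/(nh)\big\rceil
\]
hidden layers, with $C_2$ independent of $G$. That last block may be lengthened to use any remaining layers. Take $L_0\ge C_2$, and let $G$ be the largest integer with $(G+1)^d\le\lfloor L/C_2\rfloor\, nh/\log n$. The right side lies between $n$ and $n^{A+2}$. Hence $G^{-s}\varepsilon=O((Lnh)^{-s/d})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Write $H_*=H_{n^{-A}}(\W)$ and $k=Nn^{\theta-1}/\lambda$. Since $k\le N$, we have $\lambda\ge n^{\theta-1}$. The two intervals in (A2) give separated classes, so $H_*\ge k\log2$. Also $k/T\ge n^{2\theta}$. We distribute $\W$ among the rows so that Lemma~\ref{lem:rate} applies.

\textbf{a)} Reserve the controls and the first layer. Each interval in (A2) has a subinterval of length $\lambda q^{-3}$ containing at least $k/(\kappa q^3)$ entries. Set aside the entries of $P$. From the two subintervals, reserve $Tm\le2kq^{-7}$ controls of each sign, and $O(Ln)=O(kq^{-7})$ further entries for (R3) and the first layer.

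The first layer consists of the rows of $P$, of $q-d-1$ rows with positive entries, and of dead rows with negative entries. Each live output is at most $(d+1)\kappa\lambda$, and their sum is at least $(q-d-1)\lambda$. The output thus lies in $\mathcal C$, and $V=(P^{-1},0)$ makes this layer a $0$-entrance.

Removing one entry lowers $H_{n^{-A}}$ by at most $\log N$. The total loss is $O(kq^{-7}\log n)=o(H_*)$. The remaining entries therefore contain a multiset $S$, divided into $n^{-A}$-separated classes, with $\log\M(S)\ge H_*/2$.

\textbf{b)} Deal $S$ into piles. Let its class sizes be $N_1\ge N_2\ge\cdots$, and let $\nu=|S|$. Give an entry of class $v\ge2$ the cost $\log(\nu/N_v)\ge\log2$, and give class $1$ cost zero. Let $\Psi$ be the total cost. The multinomial theorem gives
\[
\frac{H_*}2\le\sum_vN_v\log\frac\nu{N_v}\le\Psi+(\nu-N_1)\le3\Psi .
\]
List the entries class by class and deal them cyclically into $3T$ piles. Costs are nondecreasing along the list, so every pile has cost at least $\Psi/(3T)-\log N\ge cH_*/T$. As $H_*/(2\log N)\le\nu\le N$, the size $\nu'$ of a pile satisfies
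\[
\max\{n^\theta,\nu/(6T)\}\le\nu'\le n/2 .
\]

\textbf{c)} Bound the entropy of a pile $S'$. Let its class sizes be $n_v$, and put $r=\nu'-n_1$. We have $n_v\le\max\{1,2N_v/(3T)\}$. For nonempty classes this gives $4\nu'/n_v\ge\min\{\nu',\nu/N_v\}$. Since $\log\nu'\ge c\log N$, it follows that $\log(4\nu'/n_v)\ge c\log(\nu/N_v)$. Using $\nu'!/n_1!\ge(\nu'!)^{r/\nu'}\ge(\nu'/e)^r$, we obtain
\[
\log\M(S')\ge\sum_{v\ge2}n_v\log\frac{\nu'}{en_v}\ge c\,\frac{H_*}T-r\log(4e).
\]
On the other hand, $\M(S')\ge2^{\nu'-\max_vn_v}$. To see this, insert the classes in decreasing order of size and use $\binom{b+j}{j}\ge2^j$ for $b\ge j$. Cyclic dealing ensures $\max_vn_v\le n_1+1$, so $\log\M(S')\ge(r-1)\log2$. The two estimates together give $\log\M(S')\ge c'H_*/T$.

\textbf{d)} Complete the rows. Use $T$ of the piles as stores. Each row has now received at most $2m+n/2+n/4\le n$ entries, and we fill the free places with the entries left over. The layers after the first are $h$-prepared with $h=c'H_*/T\ge\log^2n$. Since $Ln\ge T$, Lemma~\ref{lem:rate} gives $E_s\le CH_*^{-s/d}$.
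\end{proof}

\subsection{Proof of Theorem~\ref{th:char}}

For $w>w'$ with $w+w'\ge0$, let $P(w,w')$ be the matrix that maps $\bar x$ to the $d+1$ numbers
\begin{equation}\label{eq:P}
w\Big(1+\sum_{k\ne i}x_k\Big)+w'x_i\quad(1\le i\le d),\qquad w\Big(1+\sum_kx_k\Big).
\end{equation}
It is invertible, its entries are $w$ and $w'$, and these numbers are nonnegative on $\Omega$.

\begin{proof}
\textbf{a)} Sufficiency. Choose $w>w'$ in the support with $w+w'\ge0$, so that $w>0$. Choose $c_0>0$ and $\kappa$ such that both $[c_0,\kappa c_0]$ and its negative have positive mass, and $\kappa c_0\ge w+1$. Put $\lambda=c_0n^{-\beta}$ and $\theta=\frac12\min\{\beta,1-\beta\}$. For fixed $L$, (A2) holds with probability tending to one by the law of large numbers. So does (A1) by Markov's inequality, for a large $A$ depending only on $\mu$.

Fix $\eta\in(0,1/4]$. For every matrix $P'$ close enough to $P(w,w')$, continuity gives $\|(P')^{-1}\sigma(P'\bar x)-\bar x\|_\infty\le\eta$ on $\Omega$. With probability tending to one, $\W$ contains the entries of such a matrix multiplied by $n^{-\beta}$. Use it in place of $P$ in the proof of Theorem~\ref{th:main}. The first layer becomes an $\eta$-entrance, and nothing else changes.

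With $s=1$, Lemma~\ref{lem:rate} approximates any fixed Lipschitz function of norm at most $Q$ within $CQ(o(1)+\eta)$. Neither $C$ nor $L_0$ depends on $\eta$ or $Q$. Since Lipschitz functions are dense in $C(\Omega)$, (i) follows.

\textbf{b)} Necessity. If the support has no negative point, then $\NN\ge0$. If it has no positive point, then $\NN=0$. Suppose now that it has both, but that any two distinct points have negative sum. Then it has exactly one nonnegative point $w>0$. Since the support is closed, all its other points are at most $-b$ for some $b>w$.

Consider $x=(t,0,\dots,0)$ with $w/b\le t\le1$. A first-layer neuron vanishes there unless both its first weight and its bias equal $n^{-\beta}w$. In that case it outputs $n^{-\beta}w(1+t)$. By homogeneity, $\NN$ is a constant multiple of $1+t$ on this segment. Its distance from the function $1$ is thus bounded below, for every $n$, $L$ and placement.
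\end{proof}

\subsection{Proof of Theorem~\ref{th:row}}

A frozen first layer has many kinks inside $\Omega$. In case (I1) we cancel them across several neurons of the second layer.

\begin{proof}
All events below have probability tending to one, simultaneously for the rows concerned.

\textbf{a)} Prepare the layers after the second. Divide each row into three nearly equal parts, keeping pairs together in case (I2). They serve for (R1), (R2) and (R3). Take $A=a+5$. The tail bounds show that all weights have modulus at most $n^A$.

If $\beta>0$, take $\lambda=c_0n^{-\beta}$ and $\theta=\frac12\min\{\beta,1-\beta\}$, where $\mu([c_0,4c_0])>0$. Some subinterval of $[\lambda,4\lambda]$ of length $\lambda q^{-3}$, and its negative, each contain on average at least $cnq^{-3}\gg m$ entries of the first part. In the two uniform cases take $\theta=1/4$ and $\lambda=n^{-1/4}$. The corresponding average is then at least $cn^{3/4}q^{-3}\gg m$. Chernoff's inequality gives (R1), and also (R3) for large $\kappa$.

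The entries of the second part that are at least $\lambda$, and those that are at most $-\lambda$, form two classes of size at least $cn$. This gives (R2) with $h=c'n$. If $\mu$ has a nonzero absolutely continuous part, it is a mixture with a component of bounded density. At least $cn$ entries of the second part come from this component. In case (I2), use the positive entries instead. The probability that two such entries of some row are within $n^{-A}$ is $O(Tn^{3-A})=o(1)$. Singleton classes then give $h=c'n\log n$.

Since $N\asymp Ln^2$, Lemma~\ref{lem:rate} completes the proof once the second layer is arranged as an $\eta$-entrance, with $\eta$ at most any prescribed negative power of $n$.

\textbf{b)} Find an entrance in case (I2). As observed by \citet{cai}, a row can compute $\sum_k\epsilon_kp_k(x-b_k)$ for any signs $\epsilon_k$. Take $\epsilon_k=\operatorname{sign}(b-b_k)$. By Hoeffding's inequality, the coefficients of this affine function are within $o(n)$ of those of
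\[
\frac n4\Big((2b-1)x+\frac12-b^2\Big).
\]
For $b=1/2$ and $b=3/5$, these two functions are positive on $[0,1]$ and linearly independent. Use each choice in $\lfloor q/2\rfloor$ rows. Make the other rows dead by using $b=1/2$ with all signs reversed. The live outputs are all of order $n$, so they lie in $\mathcal C$, and one neuron of each kind recovers $\bar x$ exactly. This is a $0$-entrance.

\textbf{c)} Select features in case (I1). We omit the common factor $n^{-\beta}$ in the second layer, and identify rows of $W_1$ with affine functions. Choose disjoint closed balls $U_0,\dots,U_{d+1}$ of positive probability with three properties. Functions in $U_0$ are negative on $\Omega$. Functions in the other balls are positive on $\Omega$. Any choice of one point from each of $U_1,\dots,U_{d+1}$ is a basis of $\R^{d+1}$.

For $b=\lfloor cn\rfloor$ there are sets $\J_i$ of first-layer neurons with rows in $U_i$, where $|\J_0|=2b$ and $|\J_i|=b$ for $i\ge1$. All entries of $W_1$ have modulus at most $\log n$. Condition on such a first layer, and call its outputs $\varphi_j$.

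Write each entry of $W_2$ as a fair sign times an independent magnitude. A row will \emph{request} a sign at each position outside $\J_0$. We serve the request by looking only at the signs of its entries, and put the leftovers on the dead neurons $\J_0$. If this is impossible, we keep the original order. In either case the magnitudes at the positions are independent, have their original law, and are independent of the request and the earlier rows. We analyze the process in which these magnitudes receive the requested signs. It agrees with the actual network if every request can be served.

\textbf{d)} Cancel the unwanted features. For each $i\ge1$, use $\lceil K\log_2n\rceil$ rounds of $\lceil\log^2n\rceil$ rows. Give the rows of round $k$ the coefficient $2^{-k}$. Each requests plus on $\J_i$. For $j\notin\J_0\cup\J_i$, let $e_j$ be the sum, over the earlier rows of this group, of the coefficient times the entry at $j$. Request the sign opposite to $e_j$, using a fair coin if $e_j=0$. All rows outside these $d+1$ groups request minus on $\J_1$, and independent fair signs outside $\J_0\cup\J_1$.

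The processes at different positions $j$ are independent and symmetric. In any one row, the requested signs at the $n-3b$ unprescribed positions are therefore independent and fair. By Hoeffding's inequality, each sign is requested at most $n/2-b/2+n^{2/3}$ times and is available at least $n/2-n^{2/3}$ times. Thus all requests can be served.

All magnitudes are at most $\log n$. Apply Hoeffding's inequality conditionally on them, at each point of a grid of mesh $n^{-2}$. By Lipschitz continuity, the unprescribed positions contribute $O(n^{2/3})$ to each row, uniformly on $\Omega$. The prescribed positions contribute between $cn$ and $Cn$ in modulus. Hence the $O(\log^3n)$ rows of the groups have positive preactivations of order $n$, and all other rows are dead. The number of live rows tends to infinity, so their output lies in $\mathcal C$.

In every round, the magnitudes at each position sum to at least $2\log n$, except with probability $e^{-c\log^2n}$ per round and position. It follows by induction that $|e_j|\le2^{-k}\log n$ after round $k$. Indeed, the steps of that round are long enough in total to reach or cross zero, and afterwards $|e_j|$ never exceeds the largest step.

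\textbf{e)} Recover the input. The outputs of group $i$, combined with their coefficients, give
\[
S_i\,g_i(x)+\sum_{j\notin\J_0\cup\J_i}e_j\varphi_j(x)=S_i\,g_i(x)+O(n^{1-K}\log^2n).
\]
Here $S_i\ge cn$, and $g_i\in U_i$ by convexity. The matrix with rows $g_i$ has a bounded inverse by compactness. The second layer is therefore an $O(n^{-K}\log^2n)$-entrance, for any fixed $K$. The construction succeeds with probability tending to one over the weights and coins jointly. So a suitable arrangement exists with probability tending to one over the weights.
\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{th:main} gives the following exact orders for $L_0\le L\le n^a$.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Initialization & Values & Order of $E_s$\\
\midrule
Equidistant & $N$ equally spaced points of $[-1,1]$ & $(N\log N)^{-s/d}$\\
$b$-bit, $2\le2^b\le n$ & $\pm j2^{1-b}n^{-1/2}$, $1\le j\le2^{b-1}$ & $(bN)^{-s/d}$\\
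Sparse & $r$ copies each of $\pm n^{-\theta}$, zeros otherwise & $(r\log(N/r))^{-s/d}$\\
\bottomrule
\end{tabular}
\end{center}
In the second line the multiplicities are as equal as possible, and $b=1$ gives binary weights. In the third, $Nn^{2\theta-1}\le r\le N/2$.

To check (A2), take $(\theta,\lambda)$ equal to $(1/4,n^{-1/4})$, $(1/5,n^{-1/2}/2)$ and $(\theta,n^{-\theta})$, respectively. For (A3), use Eq.~\eqref{eq:P}: entries within $O(1/N)$ of those of $P(2\lambda,\lambda)$ in the first case, and $P(w,-w)$ with $w$ the largest value in the others. Distinct values are $n^{-A}$-separated for large $A$, and Stirling's formula gives $H(\W)$.

\section{Discussion and future work}\label{sec:discussion}

\subsection{Depth and activation}

We have not optimized $L_0$, but it must grow with $s/d$. At fixed depth, Eq.~\eqref{eq:NN} has $O(n^L)$ linear pieces on a line, so its error on a fixed parabola is at least $cn^{-2L}$. We do not know the least depth at which the counting bound is attained. The proof also uses the exact zeros and the homogeneity of ReLU, and other activations would need a different treatment of the unused weights.

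\subsection{The algorithmic implementation}

Our results concern the existence of good permutations at large width. They do not show that the LaPerm algorithm of \citet{qiu} finds them, and we report no experiments. The construction relies on accurate cancellation, so tolerance to noise in physical devices is a separate question.

\section{Conclusion}\label{sec:conclusion}

For deep ReLU networks with admissible, separated weights, the number of rearrangements determines the order of approximation in every dimension and for every H\"older smoothness. For scaled independent weights with a finite moment, universality depends only on the support of the law. For Gaussian or uniform weights, reordering within each neuron reaches the order of free training at any sufficiently large fixed depth.

\end{document}
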